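# A criterion for the finite second order reduction of almost all infinite programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize $\max_{t\in T}\{f_t(x)+a(t)\}-\langle v,x\rangle$ over a closed convex subset $C$ of a separable Hilbert space $X$. The index set $T$ is compact in $\ell_2$, the gradients $f_t'$ are Lipschitz in $t$, and the $f_t$ are locally strongly convex up to a quadratic form of finite rank. Suppose that $T$ is a countable union of Gaussian continuity sets. Then, outside a Haar null set of pairs $(a,v)\in C(T)\times X$, every stationary point has finitely many active indices and a unique multiplier, and the program agrees to second order with its active subprogram. For twice differentiable data and polyhedral $C$, nonnegativity of the Hessian of the Lagrangian on the critical cone is then necessary and sufficient for local optimality. The condition on $T$ is exact: if it fails, so does the conclusion, even for a strongly convex quadratic program. For $T\subset\mathbb R^m$ and gradients smooth in $t$, almost all smooth perturbations give finitely many active indices, with quadratic growth in $t$ at each of them.

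**AMS Subject Classification:** Primary 90C34, 49K27; Secondary 90C48, 60G15.

**Key words:** infinite program, second order optimality conditions, finitely supported multiplier, envelope-like effect, Haar null set, GC-set.

## 1. Introduction

Let $T$ be a compact set, $C$ a closed convex subset of a Hilbert space $X$, and $f_t$ $(t\in T)$ real functions on $X$. For $a\in C(T)$ and $v\in X$ consider the problem $P(a,v)$:

$$\text{minimize } \{F(x):x\in C\},\qquad F(x)=\max_{t\in T}\{f_t(x)+a(t)\}-\langle v,x\rangle .$$

Oettli and Sach [15] sought second order conditions for such problems in the form familiar from finite programming, with finitely many active indices and the Hessian of the corresponding Lagrangian. Two obstacles appear.

The first concerns the multipliers. When $\dim X=\infty$, finitely supported multipliers are obtained in [15] only on finite-dimensional subspaces or up to an error $\varepsilon$. Exact multipliers are general measures.

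The second is the envelope-like effect of Kawasaki [14]: nearly active indices contribute to $F$ at second order. Conditions that involve only active indices therefore leave a gap between necessity and sufficiency.

Later work adds a curvature term. It is explicit under the reduction ansatz [11] and is given by second order tangent sets under second order regularity [4]. In general it is defined by a limiting process [6, 13]. Reducibility of a given convex program to a finite one is characterized in [7]. It is also known that the classical conditions are typically exact for finite programs [16], and that the reduction ansatz typically holds at the minimizers of smooth programs with finitely many variables [20]. Both results rest on dimension counts, which are not available when $X$ is infinite-dimensional and $T$ is an arbitrary compact set.

Our aim is to determine when both obstacles disappear for almost all $(a,v)$. We take $T\subset\ell_2$, gradients that are Lipschitz in $t$, and a Legendre-type condition which allows nonconvexity. Within this class the answer depends only on $T$:

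> *Almost all perturbations of every such program reduce, to second order and at all stationary points, to finite programs if and only if $T$ is a countable union of GC-sets.*

The closest earlier work known to us is that of Tsirelson [17] on maximum likelihood estimation over a convex set in Gaussian white noise. It concerns, in effect, the convex model (4.1) below with one particular Gaussian perturbation. The idea that Gaussian regularity of a convex set places the estimate in a face of finite dimension comes from there, and the change of variables in Lemma 4.3 is in the same spirit. One-dimensional precursors of Theorem 5.1 are the results on concave majorants and Lipschitz minorants of Brownian motion [1, 10].

Section 2 proves the reduction theorem and Section 3 derives the second order conditions. Section 4 shows that the condition on $T$ is necessary. Section 5 treats $T\subset\mathbb R^m$ and shows in particular that finiteness does not depend on roughness of the perturbations. Section 6 contains examples. Two lemmas on Gaussian series are proved in the Appendix.

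We end with some terminology. A subset of a separable Fréchet space is *Haar null* if it lies in a universally measurable set all of whose translates are null for one Borel probability measure [5, 12]. Such sets form a $\sigma$-ideal and have dense complements. In finite dimension they are the Lebesgue null sets. "Almost all" means all outside a Haar null set. Recall that analytic sets are universally measurable.

The symbols $\gamma_i$ denote independent standard normal variables, and $\Pi_n$ is the projection of $\ell_2$ onto the first $n$ coordinates. The *Gaussian width* $\operatorname{gw}(S)$ of $S\subset\ell_2$ is the supremum of $\mathbb E\max_{t\in S'}\sum\gamma_it_i$ over the finite sets $S'\subset S$. A compact set $S$ is a *GC-set* if the process $\sum\gamma_it_i$ has a version with continuous paths on $S$ [8]. It is equivalent that the series converge in $C(S)$ almost surely and in the mean, and also that $\operatorname{gw}((I-\Pi_n)S)\to0$. A countable union of compact GC-sets is called *$\sigma$-GC*. We refer to [2] for standard facts on Gaussian measures and to [9] for Lipschitz maps.

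## 2. Finite reduction

Throughout, $X$ is a separable Hilbert space, $C\subset X$ is nonempty, closed and convex, and $T\subset\ell_2$ is nonempty and compact. The function $f_t(x)$ is continuous in $t$ and Fréchet differentiable in $x$. We call $f$ *admissible* if every point of $C$ is the centre of a closed ball $B$ on which the following hold, for some $L,\sigma,\kappa>0$ and some orthogonal projection $\Pi$ of finite rank:

(1) $|f_t'(x)|\le L$ and $|f_s'(x)-f_t'(x)|\le L|s-t|$ for all $s,t\in T$.

(2) $f_t(x)+\frac\kappa2|\Pi x|^2-\frac\sigma2|x|^2$ is convex in $x$ for all $t\in T$.

**Remark 2.1.** Suppose that $f_t''(x)$ is norm continuous in $(t,x)$. By compactness of $T$, (2) holds if each $f_t''(x)$ is the sum of a coercive and a compact operator. This is the usual Legendre condition, and it is automatic when $\dim X<\infty$. Requirement (1) says that the distance of $T$ controls the variation of the gradients. The values $f_t(x)$ need only be continuous in $t$.

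For $x_0\in C$ define the slack, the active set and the reduced objective by

$$\ell(t)=\max_{s\in T}\{f_s(x_0)+a(s)\}-f_t(x_0)-a(t),\qquad T_0=\{t:\ell(t)=0\},$$

$$F_0(x)=\max_{t\in T_0}\{f_t(x)+a(t)\}-\langle v,x\rangle .$$

**Definition 2.1.** A *multiplier* at $x_0$ is a probability measure $\mu$ on $T_0$ such that

$$\Big\langle\int f_t'(x_0)\,d\mu-v,\ x-x_0\Big\rangle\ge0,\quad\forall x\in C .$$

The point $x_0$ is *stationary* if it has a multiplier. We say that $F$ has *quadratic growth* at $x_0$ if $F(x)\ge F(x_0)+c|x-x_0|^2$ for some $c>0$ and all $x\in C$ near $x_0$.

We are interested in three properties of a stationary point.

**(R1)** $T_0$ is finite, the multiplier is unique, and it gives positive mass to every point of $T_0$.

**(R2)** $x_0$ is an isolated stationary point. If $F(x)\ge F(x_0)-o(|x-x_0|^2)$ on $C$, then $F$ has quadratic growth at $x_0$.

**(R3)** $F(x)=F_0(x)+o(|x-x_0|^2)$.

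The interiors of countably many balls $B$ cover $C$, so it suffices to work in one of them. Fix $B$ and put $K=B\cap C$ and $g_t=f_t+\frac\kappa2|\Pi\cdot|^2$. Consider the strongly convex problem $Q(a,w)$:

$$V(a,w)=\min_{x\in K}\Big[\max_{t\in T}\{g_t(x)+a(t)\}-\langle w,x\rangle\Big].$$

Its unique solution $x(a,w)$ is continuous in $(a,w)$ and $\sigma^{-1}$-Lipschitz in $w$. Active indices, slack and multipliers of $Q(a,w)$ always refer to this solution. Multipliers exist by the minimax theorem. They are exactly the probability measures $\mu$ on $T$ such that

$$\int(g_t(x)+a(t))\,d\mu-\langle w,x\rangle\ge V(a,w)+\frac\sigma2|x-x(a,w)|^2,\quad\forall x\in K. \tag{2.1}$$

Consequently

$$V(a+h,w)\ge V(a,w)+\int h\,d\mu,\quad\forall h\in C(T). \tag{2.2}$$

The function $V(\cdot,w)$ is convex, nondecreasing and 1-Lipschitz. The function $V(a,\cdot)$ has gradient $-x(a,\cdot)$.

A point $x_0\in C\cap\operatorname{int}B$ is stationary for $P(a,v)$ if and only if

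$$x_0=x(a,w)\quad\text{for } w=v+\kappa\Pi x_0 . \tag{2.3}$$

In that case the two problems have the same slack and the same multipliers at $x_0$. A local solution $x_0$ of $P(a,v)$ minimizes the convex function $F+\frac\kappa2|\Pi(\cdot-x_0)|^2$ on $K$, so it is stationary.

The first lemma carries almost sure statements about $Q$ over to all stationary points of $P$. Its proof is a finite-dimensional reduction of Sard–Smale type.

**Lemma 2.1.** *Let $\mathcal A$ be a separable Fréchet space of functions which restrict continuously to elements of $C(T)$. Let $\mathcal N\subset\mathcal A\times X$ be analytic, and let $G$ be a random element of $\mathcal A$ with*

$$\mathbb P\{(a+G,w)\in\mathcal N\}=0,\quad\forall(a,w). \tag{2.4}$$

*Then for almost all $(a,v)\in\mathcal A\times X$, every stationary point $x_0\in\operatorname{int}B$ satisfies (R2) and $(a,v+\kappa\Pi x_0)\notin\mathcal N$.*

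*Proof.* Let $E=\Pi X$ and $\Psi_a(w)=w-\kappa\Pi x(a,w)$. The map $\Psi_a$ is Lipschitz and sends every coset of $E$ into itself. Let $\mathcal S$ be the Borel set of pairs $(a,w)$ such that the restriction of $\Psi_a$ to $w+E$ does not have an invertible derivative at $w$. The set

$$\mathcal Z=\{(a,\Psi_a(w)):(a,w)\in\mathcal N\cup\mathcal S\}$$

is analytic.

Fix $(a,v)$. By (2.4) and Fubini's theorem, almost surely the section of $\mathcal N$ at $a+G$ meets $v+E$ in a Lebesgue null set. The image of that set under the Lipschitz map $\Psi_{a+G}$ is null. The image of the corresponding section of $\mathcal S$ is null by Rademacher's theorem and the area formula. Hence $\mathbb P\{(a+G,v+\xi)\in\mathcal Z\}=0$, where $\xi$ is an independent standard normal vector in $E$. Thus $\mathcal Z$ is Haar null.

Let $(a,v)\notin\mathcal Z$, let $x_0\in\operatorname{int}B$ be stationary, and put $p_0=\kappa\Pi x_0$. By (2.3) we have $\Psi_a(v+p_0)=v$, so $(a,v+p_0)\notin\mathcal N\cup\mathcal S$. For $p\in E$ write $x(p)=x(a,v+p)$ and

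$$\Phi(p)=V(a,v+p)+\frac{|p|^2}{2\kappa}=\min_{x\in K}\Big\{F(x)+\frac1{2\kappa}|p-\kappa\Pi x|^2\Big\}. \tag{2.5}$$

The gradient $\nabla\Phi(p)=\kappa^{-1}(\Psi_a(v+p)-v)$ vanishes at $p_0$ and has an invertible derivative there. So $p_0$ is an isolated zero. Every stationary point $x_1\in\operatorname{int}B$ gives a zero $p_1=\kappa\Pi x_1$ with $x_1=x(p_1)$. Hence $x_0$ is isolated.

Suppose that $F(x)\ge F(x_0)-o(|x-x_0|^2)$ on $C$. Since $\Phi(p_0)=F(x_0)$ and $x(\cdot)$ is Lipschitz,

$$\Phi(p)\ge F(x(p))\ge\Phi(p_0)-o(|p-p_0|^2).$$

The Hessian of $\Phi$ at $p_0$ is thus positive semidefinite. Being invertible, it is positive definite. For $x\in C$ near $x_0$ take $p=\kappa\Pi x$. Strong convexity of the function minimized in (2.5) gives

$$F(x)\ge\Phi(p)+\frac\sigma2|x-x(p)|^2\ge F(x_0)+c|p-p_0|^2+\frac\sigma2|x-x(p)|^2$$

with $c>0$. As $|x-x_0|\le|x-x(p)|+\sigma^{-1}|p-p_0|$, quadratic growth follows. ∎

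The next two lemmas are proved in the Appendix. Given functions $h_i\in C(T)$ and a finitely supported sequence $\theta$, we write $h_\theta=\sum\theta_ih_i$ and $|\theta|^2=\sum\theta_i^2$.

**Lemma 2.2.** *Let $G=\sum\gamma_ih_i$ converge almost surely in $C(T)$, and let $U:C(T)\to\mathbb R$ be convex and 1-Lipschitz. Then almost surely there is $M>0$ such that*

$$U(G+h_\theta)+U(G-h_\theta)-2U(G)\le M|\theta|^2,\quad\forall\theta .$$

**Lemma 2.3.** *If $T$ is $\sigma$-GC, there is a centred Gaussian random element $G$ of $C(T)$ such that*

$$\lim_{t\to s}\frac{\mathbb E(G(t)-G(s))^2}{|t-s|^2}=\infty\quad\text{at every non-isolated } s\in T. \tag{2.6}$$

Call $G=\sum\gamma_ih_i$ a *probe* if the series converges almost surely in $C(T)$ and the $h_i$ include nonnegative functions $\beta_1,\beta_2,\dots$ such that the sets $\{\beta_j>0\}$ form a base of $T$. Every centred Gaussian element of $C(T)$ has a series expansion of this form. It becomes a probe after we add an independent series of sufficiently small functions $\beta_j$, and this does not decrease

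$$\Delta(s,t)^2:=\mathbb E(G(t)-G(s))^2=\sum_i(h_i(t)-h_i(s))^2 .$$

**Lemma 2.4.** *For every probe there is a Borel set $\mathcal N\subset C(T)\times X$ satisfying (2.4) such that, for $(a,w)\notin\mathcal N$, the problem $Q(a,w)$ has the following properties.*

(a) *For some $M>0$,*

$$V(a+h_\theta,w)+V(a-h_\theta,w)-2V(a,w)\le M|\theta|^2,\quad\forall\theta. \tag{2.7}$$

(b) *Every multiplier has support $T_0$. If $T_0$ is finite, the multiplier is unique.*

(c) *If $\mu$ is a multiplier and $\nu$ is a signed measure with $\nu(T)=0$ and $\mu+\nu\ge0$, then*

$$\frac1{4M}\sum_i\Big(\int h_i\,d\nu\Big)^2\le\int\ell\,d\nu+\frac{\Lambda(\nu)^2}{2\sigma},\qquad \Lambda(\nu):=\sup_{x\in B}\Big|\int f_t'(x)\,d\nu\Big| . \tag{2.8}$$

*Proof.* Let $\mathcal N_0$ be the $G_\delta$ set on which (a) fails. It satisfies (2.4) by Lemma 2.2.

For $j\ge1$ let $\mathcal N_j$ consist of the pairs for which some multiplier annihilates $\beta_j$, although $\beta_j$ is positive at some active index. This is an $F_\sigma$ set, because $T$ and the set of probability measures on $T$ are compact.

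Suppose that $(a,w)$ and $(a',w)$ both lie in $\mathcal N_j$, where $a'=a+u\beta_j$ and $u>0$. Inequality (2.2) at $a'$ gives $V(a,w)\ge V(a',w)$. Since $a\le a'$, the values are equal and $x(a',w)$ also solves $Q(a,w)$. So the two solutions coincide. An index $t$ which is active for $a$ and has $\beta_j(t)>0$ now gives $V(a',w)\ge V(a,w)+u\beta_j(t)$, a contradiction.

Thus each line in the direction $(\beta_j,0)$ meets $\mathcal N_j$ at most once. Conditioning on the other coefficients of $G$, we obtain (2.4) for $\mathcal N_j$. Put $\mathcal N=\bigcup_{j\ge0}\mathcal N_j$. Then (a) and the first part of (b) hold outside $\mathcal N$.

If $\mu,\mu'$ are multipliers, (2.2) and (2.7) give $\int h_\theta\,d(\mu-\mu')\le M|\theta|^2$ for all $\theta$. Hence $\mu$ and $\mu'$ agree on every $\beta_j$. When $T_0$ is finite this forces $\mu=\mu'$.

For (c) let $x_0=x(a,w)$, $x\in K$ and $h\in C(T)$. Since $\nu(T)=0$,

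$$\int(g_t(x)+a(t))\,d\nu\ge-\int\ell\,d\nu-\Lambda(\nu)|x-x_0| .$$

Bound the maximum in $Q(a+h,w)$ from below by the integral with respect to the probability measure $\mu+\nu$. Using (2.1) and minimizing over $|x-x_0|$, we get

$$V(a+h,w)\ge V(a,w)+\int h\,d\mu+\int h\,d\nu-\int\ell\,d\nu-\frac{\Lambda(\nu)^2}{2\sigma}.$$

Add (2.2) for $-h$, take $h=h_\theta$ and use (2.7). This yields

$$\int h_\theta\,d\nu-M|\theta|^2\le\int\ell\,d\nu+\frac{\Lambda(\nu)^2}{2\sigma}.$$

Taking the supremum over $\theta$ gives (2.8). ∎

**Theorem 2.1.** *Let $T$ be $\sigma$-GC and let $f$ be admissible. Then for almost all $(a,v)\in C(T)\times X$, every stationary point of $P(a,v)$ satisfies (R1), (R2) and (R3).*

*Proof.* Take a probe satisfying (2.6) and the set $\mathcal N$ of Lemma 2.4. By Lemma 2.1 it remains to prove (R1) and (R3) at a stationary point $x_0\in\operatorname{int}B$ with $(a,v+\kappa\Pi x_0)\notin\mathcal N$.

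Let $\mu$ be a multiplier and $s,t\in T_0=\operatorname{supp}\mu$. Let $\varepsilon>0$ be the mass of the ball of radius $r$ around $t$, and let $\mu_r$ be the normalized restriction of $\mu$ to this ball. For $\nu=\varepsilon(\delta_s-\mu_r)$ we have $\int\ell\,d\nu=0$ and $\Lambda(\nu)\le\varepsilon L(|s-t|+r)$. Divide (2.8) by $\varepsilon^2$ and let $r\to0$. Fatou's lemma gives

$$\Delta(s,t)^2\le2M\sigma^{-1}L^2|s-t|^2,\quad\forall s,t\in T_0 . \tag{2.9}$$

By (2.6) the compact set $T_0$ has no accumulation point. So it is finite, and (R1) follows from Lemma 2.4(b).

Now let $s\in T_0$, $t\in T$ and $\mu_s=\mu(\{s\})>0$. With $\nu=\mu_s(\delta_t-\delta_s)$, inequality (2.8) gives

$$\ell(t)\ge\mu_s\Big(\frac{\Delta(s,t)^2}{4M}-\frac{L^2|s-t|^2}{2\sigma}\Big). \tag{2.10}$$

Fix $k>0$. By (2.6) there is a neighbourhood of $T_0$ in which every $t$ satisfies $\ell(t)\ge k|t-s|^2$ for some $s\in T_0$. For $x$ near $x_0$ the maximum defining $F(x)$ is attained in this neighbourhood, and there

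$$f_t(x)+a(t)-f_s(x)-a(s)\le-\ell(t)+L|t-s|\,|x-x_0|\le\frac{L^2}{4k}|x-x_0|^2 . \tag{2.11}$$

As $k$ is arbitrary and $F\ge F_0$, this proves (R3). ∎

## 3. Second order necessary and sufficient conditions

At a stationary point with (R1), and for $f_t$ twice Fréchet differentiable, define the critical cone and the Hessian of the Lagrangian by

$$D=\{d\in\overline{\operatorname{cone}}\,(C-x_0):\langle f_t'(x_0)-v,d\rangle\le0,\ \forall t\in T_0\},\qquad q(d)=\sum_{t\in T_0}\mu_tf_t''(x_0)[d,d].$$

The set $C$ may have curvature of its own. The following requirement excludes this:

$$D\cap\operatorname{cone}(C-x_0)\ \text{ is dense in } D. \tag{3.1}$$

It holds if $C=X$ or $C$ is polyhedral. Because $T_0$ is finite, it also holds if $C$ is given by pointwise bounds in $L^2$; see [18].

**Theorem 3.1.** *Let $T$ be $\sigma$-GC and let $f$ be admissible. For almost all $(a,v)$, the following are equivalent at every stationary point $x_0$:*

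(i) *$x_0$ is a local solution of $P(a,v)$;*

(ii) *$F$ has quadratic growth at $x_0$;*

(iii) *$x_0$ is a local solution of the finite program $\min\{F_0(x):x\in C\}$.*

*If the $f_t$ are twice differentiable at $x_0$ and (3.1) holds, they are also equivalent to each of*

(iv) *$q(d)\ge0$ for all $d\in D$;*

(v) *$q(d)\ge c|d|^2$ for some $c>0$ and all $d\in D$.*

*The implication* (iv) ⇒ (ii) *does not need (3.1).*

*Proof.* By Theorem 2.1 we may assume (R1)–(R3). Each of (i)–(iii) then implies

$$F_0(x)\ge F_0(x_0)-o(|x-x_0|^2)\quad\text{on } C. \tag{3.2}$$

Conversely, (3.2) implies quadratic growth of $F$ by (R2), and then of $F_0$ by (R3). So (i), (ii), (iii) and (3.2) are equivalent.

Suppose that (3.2) fails. Then there are $\varepsilon>0$ and points $x_k=x_0+r_kd_k\in C$ with $|d_k|=1$ and $r_k\downarrow0$ such that

$$f_t(x_k)-f_t(x_0)-\langle v,x_k-x_0\rangle\le-\varepsilon r_k^2,\quad\forall t\in T_0 .$$

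We may assume that $d_k\to d$ weakly. Dividing by $r_k$ shows that $d\in D$. Multiplying by $\mu_t$ and summing, and noting that the first order term is nonnegative, we get $\limsup q(d_k)\le-2\varepsilon$. By (2) the form $q+\kappa|\Pi\cdot|^2$ is convex, so $q$ is weakly lower semicontinuous. Hence $q(d)<0$. This proves (iv) ⇒ (ii).

Assume (ii), and let $c$ be a growth constant of $F_0$. We apply the argument of [15, Section 2] to the finite program. Let $H=\operatorname{cone}(C-x_0)$, $d\in D\cap H$ and $x\in H$. Then $x_0+\varepsilon d+\varepsilon^2x\in C$ for small $\varepsilon>0$, and Taylor's formula gives

$$\max_{t\in T_0}\Big\{\langle f_t'(x_0)-v,x\rangle+\tfrac12f_t''(x_0)[d,d]\Big\}\ge c|d|^2 .$$

By separation in $\mathbb R^{T_0}$, one convex combination of the expressions in braces is at least $c|d|^2$ for all $x\in H$. As $H$ is a cone, its weights form a multiplier, which must be $\mu$. Taking $x=0$ gives $q(d)\ge2c|d|^2$, and (3.1) yields (v). Clearly (v) implies (iv). ∎

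## 4. Necessity of the condition on the index set

In this section we consider the admissible program

$$X=C=\ell_2,\qquad f_t(x)=\tfrac12|x|^2+\langle t,x\rangle . \tag{4.1}$$

Translating $x$ by $v$ turns $P(a,v)$ into $P(a+\langle\cdot,v\rangle,0)$, so we first take $v=0$. Write $\bar\mu=\int t\,d\mu$. A probability measure $\mu$ is a multiplier at the unique solution exactly when it is carried by the maximizers of $a-\langle\cdot,\bar\mu\rangle$. Equivalently, it maximizes

$$\int a\,d\mu-\tfrac12|\bar\mu|^2 . \tag{4.2}$$

For closed $S\subset T$, let $A_N(S)$ be the set of $a\in C(S)$ for which (4.2), considered on $S$, has a maximizer carried by at most $N$ points. By compactness $A_N(S)$ is closed. Put $R=1+\max_T|t|$. Moduli of continuity are taken continuous and nondecreasing, and $B(u,r)$ is a closed ball in $\ell_2$.

Call $u\in S$ a *wild point* of $S$ if $\inf_{r>0}\operatorname{gw}(S\cap B(u,r))>0$.

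**Lemma 4.1.** *If $T$ is not $\sigma$-GC, it has a nonempty closed subset $T_1$ whose wild points are dense in $T_1$.*

*Proof.* We first show that a compact set $S$ without wild points is a GC-set. Given $\varepsilon>0$, cover $S$ by finitely many subsets, say $J$, of width at most $\varepsilon$. Projection does not increase width. By the Gaussian Poincaré inequality, the maximum of the process over any finite subset of $(I-\Pi_n)S$ has standard deviation at most $\delta_n=\max_S|(I-\Pi_n)t|$. Hence $\operatorname{gw}((I-\Pi_n)S)\le\varepsilon+J\delta_n$. Since $\delta_n\to0$, the assertion follows.

Let $T_1$ be the set of points of $T$ having no relative neighbourhood that is covered by countably many compact GC-sets. It is closed. By the Lindelöf property $T\setminus T_1$ has such a cover, so $T_1\ne\emptyset$. If $u\in T_1$ and $T_1\cap B(u,r)$ contained no wild point of $T_1$, this intersection would be a GC-set. Then $T\cap B(u,r)$ would have such a cover too, which is impossible. ∎

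**Lemma 4.2.** *Let $S\subset S'\subset T$ be nonempty and closed, and let $\eta=\max_{S'}\operatorname{dist}(\cdot,S)$. Let $\mathcal K\subset C(S')$ have a common modulus of continuity $\omega$, and let $y\in C(S)$. Then there is $b\in C(S')$ with $\|b\|\le3\|y\|+\omega(\eta)+R\eta$ such that, for all $a\in\mathcal K$ and all $N$,*

$$a+b\in A_N(S')\ \Longrightarrow\ a|_S+y\in A_N(S).$$

*Proof.* Extend $y$ to $\hat y\in C(S')$ with the same norm, and let $\hat\omega\le2\|y\|$ be a modulus of continuity of $\hat y$. Put

$$b=\hat y-\hat\omega(\delta)-\omega(\delta)-R\delta,\qquad\delta=\operatorname{dist}(\cdot,S).$$

Since $|\bar\mu|<R$, the function $a+b-\langle\cdot,\bar\mu\rangle$ is strictly smaller at any $t\notin S$ than at a nearest point of $S$. So every multiplier for $a+b$ is carried by $S$, where $b=y$. ∎

**Lemma 4.3.** *Let $T_1$ be as in Lemma 4.1, and let $\rho$ be a probability measure on $C(T_1)$ with compact support $\mathcal K$. For all $N$ and $\varepsilon>0$ there is $b\in C(T_1)$ with $\|b\|\le4\varepsilon$ and $\rho(A_N(T_1)-b)\le\varepsilon$.*

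*Proof.* Let $\omega$ be a common modulus of continuity of $\mathcal K$. Choose $\eta>0$ with $\omega(\eta)+R\eta\le\varepsilon$, and an $\eta$-net of $T_1$ consisting of distinct wild points $u_1,\dots,u_J$. There is $\alpha>0$ with $\operatorname{gw}(T_1\cap B(u_j,r))>\alpha$ for all $j$ and $r$. Choose $\lambda>0$ such that

$$\lambda J(R+4\alpha)\le\varepsilon/2,\qquad 2^Ne^{-3\alpha/(16\lambda)}\le\varepsilon/4 .$$

Then choose $r\le\alpha$ such that the balls $B(u_j,r)$ are disjoint and

$$\omega(2r)+2Rr\le\lambda\alpha/4,\qquad 64r^2/\alpha^2\le\varepsilon/4 .$$

Adding a point of $B(u_j,r)$ to a set containing $u_j$ raises its width by at most $r$. So there are finite sets $S_j\subset T_1\cap B(u_j,r)$ with $u_j\in S_j$ and $\alpha\le\operatorname{gw}(S_j)\le2\alpha$. Let $S=\bigcup S_j$. Let $y$ be a centred normal vector in $\operatorname{span}S$ with covariance $\lambda^2I$ and density $\varphi$. Then

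$$\mathbb E\max_{t\in S}|\langle y,t\rangle|\le\lambda J(R+4\alpha)\le\varepsilon/2. \tag{4.3}$$

Fix $a\in\mathcal K$ and let $Z=\{y:a|_S+\langle y,\cdot\rangle\in A_N(S)\}$. We claim that

$$\mathbb P(Z)\le\varepsilon/2. \tag{4.4}$$

Let $W(y)$ be the maximum of (4.2) on $S$ with $a+\langle y,\cdot\rangle$ in place of $a$. The function $W$ is the conjugate of a 1-strongly convex function. So it is differentiable, its gradient is firmly nonexpansive, and $\nabla W(y)=\bar\mu$ for every maximizer $\mu$. For $p(y)=\nabla W(y)-\nabla W(0)$ we have

$$\langle y,p(y)\rangle\ge|p(y)|^2,\qquad\langle y,p(y)\rangle\ge W(y)-W(0)-\langle y,\nabla W(0)\rangle . \tag{4.5}$$

We first show that $\langle y,p(y)\rangle$ is usually large. Let $\mu_0$ be a maximizer for $y=0$, and let $t_j$ maximize $\langle y,\cdot\rangle$ on $S_j$. The measure $\mu=\sum_j\mu_0(S_j)\delta_{t_j}$ satisfies $|\bar\mu-\bar\mu_0|\le2r$. Using it as a competitor for $W(y)$ in (4.5), we get

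$$\langle y,p(y)\rangle\ge\zeta(y)-\omega(2r)-2Rr,\qquad\zeta(y)=\sum_j\mu_0(S_j)\max_{t\in S_j}\langle y,t\rangle-\langle y,\bar\mu_0\rangle .$$

The function $\zeta$ is $2r$-Lipschitz and has mean at least $\lambda\alpha$. Its variance is therefore at most $4r^2\lambda^2$, and Chebyshev's inequality gives

$$\mathbb P\{\langle y,p(y)\rangle<\lambda\alpha/2\}\le64r^2/\alpha^2\le\varepsilon/4. \tag{4.6}$$

Next, on $Z$ the gradient $\nabla W$ takes its values in finitely many affine subspaces of dimension less than $N$. A Lipschitz function has derivative zero almost everywhere on a level set. Hence $\nabla^2W$ has rank less than $N$ almost everywhere on $Z$. Its eigenvalues lie in $[0,1]$.

The injective Lipschitz map $\Theta(y)=y-p(y)/2$ thus has Jacobian at least $2^{-N}$ almost everywhere on $Z$. By (4.5),

$$\varphi(\Theta(y))\ge\varphi(y)\exp\Big(\frac{3\langle y,p(y)\rangle}{8\lambda^2}\Big).$$

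The area formula gives $\int\varphi(\Theta(y))\det\Theta'(y)\,dy\le1$. Therefore

$$\mathbb P\{y\in Z,\ \langle y,p(y)\rangle\ge\lambda\alpha/2\}\le2^Ne^{-3\alpha/(16\lambda)}\le\varepsilon/4 .$$

Together with (4.6) this proves (4.4).

By (4.3), $\max_S|\langle y,\cdot\rangle|\le\varepsilon$ with probability at least $1/2$. By (4.4) and Fubini's theorem, some such $y$ satisfies

$$\rho\{a:a|_S+\langle y,\cdot\rangle\in A_N(S)\}\le\varepsilon .$$

Lemma 4.2 with $S'=T_1$ now provides $b$. ∎

**Theorem 4.1.** *For a nonempty compact set $T\subset\ell_2$ the following are equivalent.*

(i) *$T$ is $\sigma$-GC.*

(ii) *For every admissible program indexed by $T$ and almost all $(a,v)$, all stationary points satisfy (R1)–(R3).*

(iii) *For the program (4.1) and almost all $(a,v)$, the solution has a finitely supported multiplier.*

*Proof.* Theorem 2.1 gives (i) ⇒ (ii), and (ii) ⇒ (iii) is clear.

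Suppose that (iii) holds and (i) fails. Take a measure witnessing (iii) and pass to its image under $(a,v)\mapsto a+\langle\cdot,v\rangle$. This gives a probability measure $\rho$ on $C(T)$ with

$$\rho\Big(\bigcup_NA_N(T)-b\Big)=1,\quad\forall b\in C(T). \tag{4.7}$$

After restricting $\rho$ to a compact set of positive measure and normalizing, we may assume that its support is compact. Let $T_1$ be as in Lemma 4.1, and let $\rho_1$ be the image of $\rho$ in $C(T_1)$.

The sets $\{y:\rho_1(A_N(T_1)-y)<1/k\}$ are open because $A_N(T_1)$ is closed. They are dense by Lemma 4.3, applied to the translates of $\rho_1$. By Baire's theorem some $y\in C(T_1)$ lies in all of them. Lemma 4.2 with $S=T_1$ and $S'=T$ gives $b$ with $\rho(A_N(T)-b)=0$ for all $N$. This contradicts (4.7). ∎

## 5. Finite-dimensional index sets

Here $T\subset\mathbb R^m$, while $X$ may still be infinite-dimensional. For continuous perturbations the reduction becomes exact.

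**Theorem 5.1.** *Let $f$ be admissible, except that $|s-t|$ in (1) is replaced by $|s-t|^\alpha$ with $0<\alpha\le1$. Then for almost all $(a,v)\in C(T)\times X$, every stationary point $x_0$ satisfies (R1) and (R2), and $F=F_0$ in a neighbourhood of $x_0$. The conclusions of Theorem 3.1 hold as well.*

*Proof.* Build the probe from a fractional Brownian field of index $\alpha/4$, so that $\Delta(s,t)^2\ge|s-t|^{\alpha/2}$. Lemmas 2.1 and 2.4 use only the continuity of the gradients in $t$. Inequalities (2.9) and (2.10) hold with $|s-t|^\alpha$ in place of $|s-t|$.

The first of them gives (R1). The second gives $\ell(t)\ge c|t-s|^{\alpha/2}$ near each $s\in T_0$, with $c>0$. Hence $-\ell(t)+L|t-s|^\alpha|x-x_0|\le0$ for $t$ near $s$ and $x$ near $x_0$. As in (2.11), this gives $F=F_0$ near $x_0$. The proof of Theorem 3.1 applies unchanged. ∎

For smooth perturbations the envelope-like effect cannot be expected to vanish. The active set is nevertheless finite, and (R3) is replaced by the following property.

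**(R4)** For each $s\in T_0$ there is $c>0$ such that $\ell(t)\ge c|t-s|^2$ for all $t\in T$ near $s$.

**Theorem 5.2.** *Let $f$ be admissible. Suppose that for each ball $B$ the maps $t\mapsto f_t'(x)$, $x\in B$, extend to $C^\infty$ maps on a common neighbourhood of $T$, with derivatives of each order bounded uniformly in $x$. Then for almost all $(a,v)\in C^\infty(\mathbb R^m)\times X$, every stationary point satisfies (R1), (R2) and (R4).*

*Proof.* We may assume $T\subset(0,2\pi)^m$. Put $\phi_k(t)=\cos\langle k,t\rangle+\sin\langle k,t\rangle$ for $k\in\mathbb Z^m$. Multiplying by a cutoff function and expanding in a Fourier series, we obtain

$$f_t'(x)=\sum_kb_k(x)\phi_k(t),\qquad|b_k(x)|\le c_k^2\qquad(t\in T,\ x\in B),$$

where the numbers $c_k>0$ decrease faster than every power of $|k|$.

Let the $h_i$ be the functions $c_k\phi_k$ together with $\beta_j$, $\beta_jt_1,\dots,\beta_jt_m$ and $\beta_j|t|^2$. Here the $\beta_j$ are smooth bump functions as in the definition of a probe, so small that $G$ converges almost surely in $C^\infty(\mathbb R^m)$. Let $\mathcal N$ be given by Lemma 2.4.

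*Finiteness.* Let $(a,w)\notin\mathcal N$ and let $\mu$ be a multiplier. Consider the linear space of measures $\nu=\psi\mu$ with $\psi$ bounded and $\int\psi\,d\mu=0$. Put $z_k=c_k\int\phi_k\,d\nu$. Applying (2.8) to a small multiple of $\nu$ gives

$$\sum_kz_k^2\le\frac{2M}\sigma\Big(\sum_kc_k|z_k|\Big)^2 .$$

Choose $n$ with $2M\sum_{|k|>n}c_k^2<\sigma$. If $z_k=0$ for $|k|\le n$, the Cauchy–Schwarz inequality forces $z=0$, and hence $\nu=0$. So the space has finite dimension, and $\mu$ has finite support. Lemma 2.4(b) gives (R1).

*Property (R4).* Let $\mathcal N^j$ be the set of $(a,w)\notin\mathcal N$ for which $T_0\cap\{\beta_j>0\}$ is a single point $s$ and (R4) fails at $s$. It is a projection of a Borel set, hence analytic. By Lemma 2.1 it suffices to verify (2.4) for each $\mathcal N^j$.

Fix $a,w,j$. For $y=(y_0,y',y_{m+1})\in\mathbb R^{m+2}$ put

$$a_y=a+\beta_j\cdot(y_0+\langle y',t\rangle+y_{m+1}|t|^2),\qquad W(y)=V(a_y,w).$$

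By Fubini's theorem we need only show that $Z=\{y:(a_y,w)\in\mathcal N^j\}$ is Lebesgue null.

By (2.7), $Z$ is covered by the sets $\Gamma_M$ $(M=1,2,\dots)$ defined in the Appendix. On each of them $\nabla W$ exists and is Lipschitz, by (A.1). By (2.2), for $y\in Z$ we have

$$\partial_0W(y)=\mu_s\beta_j(s)>0,\qquad s=s(y)=\nabla_{y'}W(y)/\partial_0W(y).$$

If $Z$ is not null, it therefore contains a compact set $Z'$ of positive measure on which $\xi(y)=(|s(y)|^2,-2s(y),1)$ is Lipschitz.

For $y\in Z'$ and $\varepsilon>0$,

$$a_{y-\varepsilon\xi(y)}=a_y-\varepsilon\beta_j\,|t-s(y)|^2 .$$

This change vanishes on $T_0$ and is nonpositive elsewhere. It preserves the solution and the active set, and it makes (R4) true at $s(y)$. Hence $(\mathrm{id}-\varepsilon\xi)(Z')$ is disjoint from $Z'$. This image also lies within distance $O(\varepsilon)$ of the compact set $Z'$, so its measure tends to zero with $\varepsilon$.

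On the other hand, for small $\varepsilon$ its measure is at least $(1-\varepsilon\operatorname{Lip}\xi)^{m+2}$ times that of $Z'$. This is a contradiction. ∎

**Remark 5.1.** Suppose in addition that $T$ is a smooth submanifold without boundary and that $f$ is of class $C^2$ in $(t,x)$. Then (R4) says that all active indices are nondegenerate maximizers. Theorem 5.2 thus gives the reduction ansatz of [11] at all stationary points of almost all perturbations, with infinitely many variables.

## 6. Examples

**Example 6.1.** Every countable compact set is $\sigma$-GC. So is every compact set whose covering numbers $N(r)$ satisfy $\int_0^1\sqrt{\log N(r)}\,dr<\infty$ [8].

A compact convex set is $\sigma$-GC only if it is a GC-set. Indeed, by Baire's theorem one member of the cover contains a homothetic copy of it. Consider, for instance, the ellipsoid $T=\{t:\sum t_i^2/c_i^2\le1\}$ with $0<c_i\to0$. The statements of Theorem 4.1 hold for it exactly when $\sum c_i^2<\infty$.

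**Example 6.2.** Consider the constrained program

$$\text{minimize }\{f_0(x)-\langle v,x\rangle: x\in C,\ f_t(x)+a(t)\le0,\ \forall t\in T\}.$$

Adjoin an isolated index $*$ to $T$. Suppose that for every integer $k\ge1$ the family consisting of $f_0$ (at $*$) and $f_0+kf_t$ satisfies the hypotheses of Theorem 2.1 or Theorem 5.1.

A Kuhn–Tucker point whose multiplier $\lambda$ has mass less than $k$ is stationary for this family, with the perturbation equal to $ka$ on $T$ and to $0$ at $*$. The corresponding multiplier is $k^{-1}\lambda+(1-k^{-1}\lambda(T))\delta_*$. The exceptional sets constructed in Section 2 are analytic and invariant under addition of constants to the perturbation. They therefore descend to Haar null sets of pairs $(a,v)$.

Thus, for almost all $(a,v)$, every Kuhn–Tucker point has finitely many active constraints and a unique multiplier, which is positive at each of them.

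**Example 6.3.** Measure cannot be replaced by category in Theorem 2.1. Let every nonempty open subset of $T$ have an infinite-dimensional affine hull. An example is the curve $\{1_{[0,u]}:0\le u\le1\}$ in $L^2(0,1)\cong\ell_2$, which is a GC-set because Brownian paths are continuous.

Take (4.1) with $v=0$, a function $a$ with multiplier $\mu$, and $\varepsilon>0$. Approximate $\mu$ weakly by a probability measure $\mu'$ whose support $S$ is finite, affinely independent, close to $\operatorname{supp}\mu$, and has more than $N$ points. For a good enough approximation, $\psi=a-\langle\cdot,\bar\mu'\rangle$ is at least $\max\psi-\varepsilon$ on $S$. Then $\mu'$ is the only multiplier for

$$a'=\min\{\psi,\max\psi-\varepsilon\}-\varepsilon\operatorname{dist}(\cdot,S)+\langle\cdot,\bar\mu'\rangle ,$$

and $\|a'-a\|\le\varepsilon(1+\operatorname{diam}T)$. So every $A_N(T)$ is nowhere dense. For a residual set of functions $a$, no multiplier has finite support.

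## Appendix

**Proof of Lemma 2.2.** We use the sliding paraboloids of the Alexandrov–Bakelman–Pucci method, with Gaussian measure in place of Lebesgue measure. For related results on second derivatives of convex functions in infinite dimension, see [3, 19].

Let $W:\mathbb R^n\to\mathbb R$ be convex and Lipschitz. Let $\Gamma_M$ be the closed set of points $y$ such that, for some $p$,

$$W(u)\le W(y)+\langle p,u-y\rangle+\tfrac M2|u-y|^2,\quad\forall u .$$

At such a point $W$ is differentiable and $p=\nabla W(y)$. Let $y,y'\in\Gamma_M$ have gradients $p,p'$. Comparing the tangent plane at $y$ with the paraboloid at $y'$ at the point $u=y'+(p-p')/M$ gives

$$W(y')-W(y)-\langle p,y'-y\rangle\ge|p-p'|^2/(2M).$$

Adding the symmetric inequality, we get

$$\langle p-p',y-y'\rangle\ge|p-p'|^2/M. \tag{A.1}$$

Hence $\nabla W$ is $M$-Lipschitz on $\Gamma_M$, and $\Theta(y)=y-\nabla W(y)/M$ is 1-Lipschitz there.

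For every $z$, a maximizer $y$ of $W-\frac M2|\cdot-z|^2$ lies in $\Gamma_M$ and satisfies $\Theta(y)=z$. So $\Theta$ maps $\Gamma_M$ onto $\mathbb R^n$ without increasing Lebesgue measure. With $\varphi$ the standard normal density, it follows that

$$1\le\int_{\Gamma_M}\varphi(\Theta(y))\,dy\le\int_{\Gamma_M}e^{\langle y,\nabla W(y)\rangle/M}\varphi(y)\,dy. \tag{A.2}$$

Put $G_n=\sum_{i\le n}\gamma_ih_i$. Conditionally on $(\gamma_i)_{i>n}$, apply (A.2) to $W(y)=U(h_y+G-G_n)$. Here

$$\langle y,\nabla W(y)\rangle\le W(2y)-W(y)\le\|h_y\| .$$

Let $\Omega_{n,M}$ be the event that the inequality of the lemma holds for all $\theta\in\mathbb R^n$. It contains the event $(\gamma_1,\dots,\gamma_n)\in\Gamma_M$. By (A.2) and Jensen's inequality,

$$1-\mathbb P(\Omega_{n,M})\le\mathbb E\big(e^{\|G_n\|/M}-1\big)\le\mathbb E\big(e^{\|G\|/M}-1\big).$$

The events decrease with $n$, so their intersection satisfies the same bound. The right side tends to zero as $M\to\infty$, by Fernique's theorem and dominated convergence. ∎

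**Proof of Lemma 2.3.** Let $S\subset T$ be a compact GC-set and $\varepsilon>0$. Let $\pi$ be the metric projection onto the closed convex hull of $S$. The series $\sum_{i>n}\gamma_it_i$ converges uniformly on this hull, with the same supremum norm as on $S$. Choose $n$ such that the mean of this norm is at most $\varepsilon/2$.

With independent two-sided Brownian motions $Z_1,\dots,Z_n$, independent also of the $\gamma_i$, define

$$G^{S,\varepsilon}(t)=\sum_{i>n}\gamma_i(\pi t)_i+\eta\gamma_0|t-\pi t|^{1/2}+\eta\sum_{i\le n}Z_i(t_i),\qquad t\in T.$$

This is a centred Gaussian element of $C(T)$. We fix $\eta>0$ so small that $\mathbb E\|G^{S,\varepsilon}\|\le\varepsilon$.

Let $s\in S$ and $|t-s|\le\eta^2$. Then $|t-\pi t|\le\eta^2$ and $|t_i-s_i|\le\eta^2$. So the variance of $G^{S,\varepsilon}(t)-G^{S,\varepsilon}(s)$ is at least

$$|(I-\Pi_n)(\pi t-s)|^2+|t-\pi t|^2+|\Pi_n(t-s)|^2\ge\tfrac13|t-s|^2 .$$

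Write $T=\bigcup_jS_j$ with compact GC-sets $S_j$, each repeated infinitely often. Take $G=\sum_j2^jG^{S_j,4^{-j}}$ with independent terms. The series converges absolutely in $C(T)$ almost surely. If $s\in S_j$, the lower limit of the quotient in (2.6) is at least $4^j/3$. Since $j$ can be arbitrarily large, (2.6) holds. ∎
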